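# INDUCTIVE INFERENCE OF INDEXED FAMILIES FROM POSITIVE DATA AND TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Formal languages, identification in the limit, negative data, computable teachers, context-free grammars

## 1. Introduction

A language learner hears many sentences and is seldom told that a string is not a sentence. Gold [5] showed how much this matters for identification in the limit. Every indexed family of recursive languages can be inferred from complete data, whereas even the regular languages cannot be inferred from positive data. Angluin [1] determined exactly when positive data suffice.

Motoki [12] studied the case in which an *advisor* adds some negative facts to the positive data. He characterized the families inferable with a given advisor, exhibited a family for which one negative fact per language is enough, and suggested that teachers could make inference practical. Baliga, Case and Jain [2] studied similar advice for arbitrary classes of recursively enumerable languages, where the power of inference grows with the number of facts allowed. In both papers the advice need only exist. It may be uncomputable, and it may be tailored to the learner's hypotheses.

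Other forms of help have similar drawbacks. Jain and Kinber [8] showed that every indexed family is inferable if each guess that is not a subset of the target is answered by a counterexample. Their teacher must decide inclusion, and limiting the number of counterexamples again produces hierarchies [9]. Charikar, Kleinberg and Pabbaraju [3] found help that does not depend on the family, namely one extra bit on each sentence of an infinite language. They also proved that no such scheme with finitely many labels is Borel.

In this paper, we show that one computable teacher, giving at most two negative facts, serves for all indexed families. The teacher holds a program, with number $e$ say, that decides the unknown language. It waits until $e$ steps have passed and all sentences among the first $e$ strings have been presented. It then corrects the first two distinct errors that the learner utters, and does nothing more. We prove that *for every indexed family of nonempty recursive languages there is an effective learner that succeeds with this teacher* (Theorem 3.1). This covers the context-free and the context-sensitive languages. The teacher knows nothing about the family, and any two errors made after the waiting period will do.

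We use Motoki's criterion of success: the facts may arrive in any order, with any delay, and mixed with any other true facts. The time of a correction therefore cannot serve as a signal. Under this criterion the theorem is best possible in three respects.

1. *The second fact is needed.* For context-free grammars, no computable advisor succeeds with one fact, although an uncomputable one does. We characterize the indexed families for which one computable fact suffices (Section 4).
2. *Membership tests alone are not enough.* For each $k$, we characterize the families that can be taught with $k$ facts by a teacher that can only test membership. No $k$ works for the regular languages (Section 5).
3. *The dialogue is needed.* If a computable teacher sees only its own program, and neither the family nor the utterances, then no fixed number of facts serves for all families (Theorem 5.4).

Our construction borrows two ideas from work on language generation. Descending chains of consistent languages are due to Kleinberg and Mullainathan [10]. Moving back up such a chain so as to visit the target infinitely often is due to Kleinberg and Wei [11, Theorem 2.1]. The value of a bound on program size is known from Freivalds and Wiehagen [4] and from Hoyrup and Rojas [7]; here only the teacher has such a bound.

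## 2. Preliminaries

Section 2.1 recalls Motoki's model and his theorem. Section 2.2 defines utterances and corrections.

### 2.1. Inference from positive data and an advisor

We identify the strings over a finite alphabet $\Sigma$ with $0,1,2,\ldots$, ordered by length and then alphabetically. For a language $L$, put $L|n=\{x\in L \mid x<n\}$. We abbreviate "recursively enumerable" to r.e.

An *indexed family* is a sequence $L_1,L_2,\ldots$ of nonempty languages for which the relation $x\in L_i$ is decidable. Repetitions are allowed. We fix a standard numbering $1,2,\ldots$ of all programs. For each indexed family there is a computable function $p$ such that program $p(j)$ decides $L_j$.

The *facts* about $L$ are the positive facts $(x,1)$ with $x\in L$ and the negative facts $(x,0)$ with $x\notin L$. A *presentation* of $L$ is an infinite sequence of facts about $L$ that includes all the positive ones. We write $P_t$ and $N_t$ for the sets of strings occurring positively and negatively in its first $t$ terms. An *inference machine* is an effective procedure that reads a presentation and outputs indices as guesses.

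An *advisor* is a function $A$ that assigns to each index $j$ a set $A(j)$ disjoint from $L_j$. The family is *inferable from positive data and $A$* if there is an inference machine that, for every $j$, converges to an index of $L_j$ on every presentation of $L_j$ containing $A(j)\times\{0\}$. We say that $A$

- has *size $k$* if $|A(j)|\le k$ for all $j$;
- is *effective* if the relation $x\in A(j)$ is r.e.;
- is *extensional* if $L_i=L_j$ implies $A(i)=A(j)$.

A *system* is a sequence $T$ of finite sets $T_i\subseteq L_i$ such that the relation $x\in T_i$ is r.e.

**Theorem 2.1** [12, Theorem 3.1]. *An indexed family is inferable from positive data and $A$ if and only if there is a system $T$ such that, for all $i$ and $j$,*

$$T_i\subseteq L_j\subsetneq L_i \quad\text{implies}\quad A(j)\cap L_i\neq\emptyset. \tag{1}$$

We also need the machine used in that proof. Let $T_g^{(t)}$ be the part of $T_g$ enumerated in $t$ steps. At step $t$, the machine $M_T$ guesses the least $g\le t$ satisfying

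$$T_g^{(t)}\subseteq P_t\subseteq L_g \quad\text{and}\quad N_t\cap L_g=\emptyset,$$

and guesses $t+1$ if there is none.

**Lemma 2.2** (cf. [12]). *On any presentation of a member $L$ of the family, $M_T$ converges to the least $g$ such that $T_g\subseteq L\subseteq L_g$ and no string presented negatively lies in $L_g$.*

**Proof.** Fix $g$. Since $T_g$ is finite, the outcome of the test for $g$ is eventually constant. It is eventually true exactly when $g$ has the stated property. Every index of $L$ has this property. □

The proof of Theorem 2.1 relativizes to any oracle. Hence the theorem remains true when effectiveness is dropped from the family, the machine and the system together. We call this the *non-effective setting*.

### 2.2. Utterances and corrections

A *speaker* is an effective procedure that reads a presentation of $L$, one fact per step, and utters at most one string per step. An uttered string outside $L$ is an *error*. A learner consists of a speaker and an inference machine.

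A step $t_0$ is *late* if some program $e$ deciding $L$ satisfies

$$e\le t_0 \quad\text{and}\quad L|e\subseteq P_{t_0}.$$

Given a late step $t_0$, let $W$ be the set of errors uttered after $t_0$. A *correction set* is any $E\subseteq W$ with $|E|=\min\{2,|W|\}$.

A teacher holding any decision program for $L$ can recognize a late step. It can then enumerate a correction set by taking the first two distinct errors that it hears. [Note that this procedure does not refer to the family.]

## 3. Sufficiency of two corrections

Our main result is the following.

**Theorem 3.1.** *For every indexed family there are a speaker $S$ and an inference machine $M$ with the following properties, for every member $L$ of the family.*

(a) *On each presentation of $L$, the speaker makes only finitely many distinct errors.*

(b) *Let $E$ be a correction set, obtained from any presentation of $L$ and any late step. Then $M$ converges to an index of $L$ on every presentation of $L$ that contains $E\times\{0\}$.*

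The two presentations in (b) may be the same, as they are in an actual dialogue.

The idea is as follows. Suppose that $M$ could mistake $L$ for a larger language $L_i$. We arrange that, after any late step, the speaker makes some error inside $L_i$ and utters at most one string outside $L_i$. Every correction set then refutes all such languages $L_i$ at once.

For each $i$, let $i^*$ be the least index of $L_i$. Let $d(i)$ be the least $d\ge i$ such that

$$L_g|d\subseteq L_h \quad\text{implies}\quad L_g\subseteq L_h \qquad\text{for all } g,h\le i. \tag{2}$$

[Note that $d$ need not be computable, but the relation $x<d(i)$ is r.e. It holds exactly when $x<i$, or there are $g,h\le i$ such that $L_g-L_h$ is nonempty and its least element is at least $x$.]

For a finite set $P$ and a number $n$, compute a list $\mathrm{ch}(P,n)$ as follows. Start with the empty list, and examine $h=1,\ldots,n$ in turn. Append $h$ if

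- $P\subseteq L_h$, and
- either the list is empty, or $L_h|n\subsetneq L_c|n$ for its current last entry $c$.

Call the pair $(P,n)$ *ripe for $i$* if $n\ge d(i)$ and $L_i|d(i)\subseteq P\subseteq L_i$.

**Lemma 3.2.** *For every $i$ there is a list $\gamma_i=\langle g_1,\ldots,g_r\rangle$ with*

$$g_r=i^* \quad\text{and}\quad L_{g_1}\supsetneq\cdots\supsetneq L_{g_r}=L_i$$

*such that $\mathrm{ch}(P,n)$ begins with $\gamma_i$ whenever $(P,n)$ is ripe for $i$.*

**Proof.** Let $(P,n)$ be ripe for $i$, and let $g,h\le i$. By (2), $P\subseteq L_h$ holds if and only if $L_i\subseteq L_h$. Likewise, $L_h|n\subsetneq L_g|n$ holds if and only if $L_h\subsetneq L_g$. Since $i^*\le i\le n$, the indices $1,\ldots,i^*$ are all examined, and the decisions about them do not depend on $(P,n)$.

The entries appended before $i^*$ denote strictly decreasing supersets of $L_i$. They are proper supersets, by the minimality of $i^*$. Hence $i^*$ is appended too. □

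If $\gamma_i$ has length $r\ge2$, put

$$x_i=\min(L_{g_{r-1}}-L_i).$$

Then $x_i<d(i)$ by (2). If $r=1$, leave $x_i$ undefined.

The speaker $S$ is the following procedure.

```
old := <>;
for t := 1 to +∞ do
  begin
    read the t-th fact;
    new := ch(P_t, t);
    let <c_1, ..., c_r> be the longest common initial part of old and new;
    if r ≥ 2 then utter min(L_{c_{r-1}} − L_{c_r});
    old := new
  end
```

[Note that the minimum exists and is less than $t$, because $L_{c_r}|t\subsetneq L_{c_{r-1}}|t$. Thus $S$ is effective.]

**Lemma 3.3.**

(a) *If $(P_{t-1},t-1)$ and $(P_t,t)$ are both ripe for $i$, then any string uttered at step $t$ belongs to $L_i$ or equals $x_i$.*

(b) *If $x_j$ is defined, then $S$ utters $x_j$ infinitely often on every presentation of $L_j$.*

**Proof.** (a) By Lemma 3.2, the common part $\langle c_1,\ldots,c_r\rangle$ begins with $\gamma_i$. If it equals $\gamma_i$, then the utterance, if any, is $x_i$. If it is longer, then $c_{r-1}$ is $i^*$ or a later entry. The utterance then lies in $L_{c_{r-1}}|t\subseteq L_i$.

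(b) For all large $t$, the pair $(P_t,t)$ is ripe for $j$. So the common part eventually begins with $\gamma_j$. Suppose that it is longer than $\gamma_j$ at every step from some point on. Then the entry following $\gamma_j$ is eventually a fixed index $c$. We have $P_t\subseteq L_c$ for all large $t$, and hence $L_j\subseteq L_c$. This contradicts $L_c|t\subsetneq L_j|t$. Therefore the common part equals $\gamma_j$ infinitely often. □

We next define the system used by the machine. Run program $e$ on all members of $L_i$ in parallel, and let $z(i,e)$ be the first member found to be rejected. This defines a partial computable function $z$. Put

$$T_i^*=L_i|d(i)\ \cup\ \{z(i,e)\mid e<d(i),\ z(i,e)\text{ is defined}\}.$$

Each $T_i^*$ is a finite subset of $L_i$. Since the relation $x<d(i)$ is r.e., $T^*$ is a system.

The purpose of the strings $z(i,e)$ is to let positive data separate $L_i$ from all its proper subsets that have small programs.

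**Lemma 3.4.** *Suppose that $T_i^*\subseteq L\subsetneq L_i$ and that program $e$ decides $L$. Then $(P,n)$ is ripe for $i$ whenever $n\ge e$ and $P$ is a finite set with $L|e\subseteq P\subseteq L$.*

**Proof.** The string $z(i,e)$ is defined and lies outside $L$, hence outside $T_i^*$. Therefore $e\ge d(i)$. It follows that $n\ge d(i)$ and $L_i|d(i)\subseteq L|e\subseteq P\subseteq L_i$. □

**Proof of Theorem 3.1.** Take the speaker $S$ above and $M=M_{T^*}$. Let $L=L_j$.

(a) The pair $(P_t,t)$ is ripe for $j$ for all large $t$. By Lemma 3.3(a), from some step on the only possible error is $x_j$.

(b) Let $E$ arise from the late step $t_0$, and let $P_t$ refer to the presentation read by $S$. By Lemma 2.2, it suffices to prove that

$$T_i^*\subseteq L\subsetneq L_i \quad\text{implies}\quad E\cap L_i\ne\emptyset.$$

Assume the left side. By Lemma 3.4, $(P_t,t)$ is ripe for $i$ for every $t\ge t_0$. So Lemma 3.3(a) gives:

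$$\text{every string uttered after } t_0 \text{ lies in } L_i \text{ or equals } x_i. \tag{3}$$

For large $t$ the pair is also ripe for $j$. Thus $\gamma_i$ and $\gamma_j$ are initial parts of a common list. Every entry of $\gamma_i$ denotes a superset of $L_i$, so $j^*$ does not occur in $\gamma_i$. Hence $\gamma_j$ properly extends $\gamma_i$, and its next-to-last entry denotes a subset of $L_i$. Together with Lemma 3.3(b), this gives:

$$x_j \text{ is defined, lies in } L_i-L, \text{ and is uttered after } t_0. \tag{4}$$

If $|E|=2$, then $E$ meets $L_i$ by (3). If $|E|<2$, then $E$ contains every error made after $t_0$, so it meets $L_i$ by (4). □

A teacher that knows the family can simulate the speaker instead of listening to it.

**Corollary 3.5.** *Every indexed family is inferable from positive data and an effective advisor of size 2. It is also inferable from positive data and an advisor of size 1 that need not be effective.*

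**Proof.** Given $j$, run $S$ on the presentation whose $t$th fact is $(t-1,1)$ if $t-1\in L_j$, and $(\min L_j,1)$ otherwise. Then $L_j|t\subseteq P_t$ for all $t$, so the step $t_0=p(j)$ is late. Enumerate into $A(j)$ the first two distinct errors after $t_0$, as far as they exist. This advisor is effective, and it succeeds by Theorem 3.1.

If we take $t_0=\max\{p(j),d(j)\}$ instead, then $(P_t,t)$ is ripe for $j$ for all $t\ge t_0$. By Lemma 3.3(a), the only possible error after $t_0$ is $x_j$. □

**Remark 3.6.** Suppose that we give up Motoki's criterion and let the machine rely on the times at which facts arrive. Then one correction is enough.

Let the speaker and the machine read the same presentation $\sigma$. Let the teacher correct only the first error after $t_0$ that has not yet been presented negatively. This correction is to appear in $\sigma$ at some later step.

Let $s_i$ be the last step at which some fact $(x,0)$ with $x<d(i)$ makes its first appearance in $\sigma$, or 0 if there is no such step. Enlarge $T_i^*$ by all defined $z(i,e)$ with $e\le s_i$. The enlarged sets are finite and can be enumerated while $\sigma$ is read, so Lemma 2.2 still applies.

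Suppose that the final guess $i$ is wrong. Then (3) and (4) hold, and no member of $L_i$ is presented negatively. By (4) the teacher corrects some error, and by (3) this error is $x_i$. Hence $s_i>t_0\ge e$ for some program $e$ deciding $L$. The enlarged set then contains $z(i,e)\notin L$, contrary to Lemma 2.2.

## 4. Necessity of the second correction

We return to Motoki's criterion. Suppose that, in Theorem 3.1, the teacher could manage with one string, chosen by some effective rule from its program and the dialogue. The simulation in Corollary 3.5 would then give an effective advisor of size 1. The next theorem rules this out. It also shows that advice must be allowed to depend on the index, as it does in Motoki's definition, and not only on the language.

**Theorem 4.1.** *Let $L_1,L_2,\ldots$ be given by an effective list of all context-free grammars over $\Sigma=\{a,b\}$ that generate nonempty languages. Suppose that this family is inferable, even by a non-effective machine, from positive data and an effective advisor $A$. Then:*

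(a) *$|A(j)|\ge2$ for some $j$;*

(b) *if $A$ is extensional, the numbers $|A(j)|$ have no finite bound.*

**Proof.** Take finite sets $T_i\subseteq L_i$ satisfying (1). Let $U$ be the set of context-free grammars generating $\Sigma^*$. This set is undecidable [6, Chapter 8] and its complement is r.e. Hence $U$ is not r.e.

Call a context-free language *wide* if it includes $a^nb\Sigma^*$ for all but finitely many $n$. Given a wide language $K=L_i$, fix a string $u=a^nb$ that is longer than every member of $T_i$ and satisfies $u\Sigma^*\subseteq K$. From any context-free grammar $G$ we can compute an index $f(G)$ with

$$L_{f(G)}=(K-u\Sigma^*)\cup uL(G).$$

This language is wide and contains $T_i$. If $G\in U$, it equals $K$. Otherwise it is a proper subset of $K$, so (1) gives

$$A(f(G))\cap K\ne\emptyset \qquad\text{for } G\notin U. \tag{5}$$

(a) Suppose that $A$ has size 1. Choose $h$ with $L_h=\Sigma^*$, choose $x\notin T_h$, and apply the construction to $K=\Sigma^*-\{x\}$.

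If $G\in U$, then $T_h\subseteq L_{f(G)}\subsetneq L_h$. So $A(f(G))$ is nonempty, and it must equal $\{x\}$. If $G\notin U$, then by (5) the only element of $A(f(G))$ differs from $x$. Thus $U=\{G\mid x\in A(f(G))\}$ is r.e., a contradiction.

(b) Suppose that $A$ is extensional and has finite size. Apply the construction to a wide language $K=L_i$ for which $|A(i)|$ is as large as possible.

The set $\{G\mid A(i)\subseteq A(f(G))\}$ is r.e., and it includes $U$ by extensionality. So it contains some $G\notin U$. By (5), $A(f(G))$ contains a member of $K$, which cannot belong to $A(i)$. Hence $|A(f(G))|>|A(i)|$, contrary to the choice of $K$. □

By Corollary 3.5, the least size of a successful effective advisor is always 0, 1 or 2. Angluin's theorem [1] says when it is 0. To say when it is at most 1, we need one more device.

A *segment* is a pair $(F,n)$ with $F\subseteq\{0,\ldots,n-1\}$. The segments of a language $L$ are the pairs $L[n]=(L|n,n)$. Given a segment $(F,n)$, let $c$ be the last entry of $\mathrm{ch}(F,n)$ with $L_c|n\ne F$, and put

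$$\pi(F,n)=\min(L_c|n-F).$$

If there is no such entry, $\pi(F,n)$ is undefined. We can decide whether it is defined and, if so, compute it. Clearly $\pi(L[n])\notin L$ whenever it is defined.

**Lemma 4.2.** *If a segment $(F,n)$ is ripe for $i$ and $F\ne L_i|n$, then $\pi(F,n)$ is defined and belongs to $L_i$.*

**Proof.** By Lemma 3.2, $i^*$ is an entry of $\mathrm{ch}(F,n)$, and $L_{i^*}|n\neq F$. So the entry $c$ exists and is $i^*$ or a later one. Hence $L_c|n\subseteq L_i$. □

**Theorem 4.3.** *An indexed family is inferable from positive data and some effective advisor of size 1 if and only if there are a system $T$ and an r.e. relation $D$ such that, whenever $T_h\subseteq L_j\subsetneq L_h$,*

$$(h,j)\notin D, \quad\text{and}\quad (i,j)\in D \text{ for every } i \text{ with } L_i=L_j. \tag{6}$$

**Proof.** ($\Longrightarrow$) Let $A$ be such an advisor, and take $T$ from Theorem 2.1. The relation $D=\{(i,j)\mid A(j)\not\subseteq L_i\}$ is r.e. If $T_h\subseteq L_j\subsetneq L_h$, then $A(j)$ consists of a single string, which lies in $L_h-L_j$. This gives (6).

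($\Longleftarrow$) Given $j$, let $(F,n)=L_j[p(j)]$. If $\mathrm{ch}(F,n)$ is empty, give no advice. Otherwise let $c$ be its last entry. Search in parallel for the pair $(c,j)$ in $D$ and for a string $y$ on which $L_c$ and $L_j$ differ. At the first success, act as follows and stop.

- If the search has found a string $y\notin L_j$ that belongs to $L_g$ for every entry $g$ of the list, output $y$.
- Otherwise output $\pi(F,n)$, if it is defined.

This is an effective advisor of size 1. We verify (1) for the system

$$T_h'=T_h^*\cup\bigl(L_h\cap(T_1\cup\cdots\cup T_h)\bigr).$$

Suppose that $T_h'\subseteq L_j\subsetneq L_h$. By Lemma 3.4, $(F,n)$ is ripe for $h$, so the list begins with $\gamma_h$. Also $T_{h^*}\subseteq L_j\subsetneq L_{h^*}$, so (6) applies to $h^*$ and $j$.

Suppose first that $c=h^*$. Then $(c,j)\notin D$, and the search finds some $y\in L_h-L_j$. Every entry of the list denotes a superset of $L_h$, so $y$ is output.

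Now suppose that $c\ne h^*$. Then $F\subseteq L_c|n\subsetneq L_h|n$, so $\pi(F,n)\in L_h$ by Lemma 4.2. One of the searches succeeds, because $L_c=L_j$ implies $(c,j)\in D$. Since $h^*$ is an entry of the list, both possible outputs lie in $L_h$. □

**Example 4.4.** Consider a family given by an r.e. list of unambiguous context-free grammars. Let $T_i=\emptyset$, and let $(i,j)\in D$ mean that $L_i$ and $L_j$ have equally many strings of each length. For unambiguous grammars this relation is decidable, being an equality of algebraic power series in one variable [13, Section IV.5]. It holds for equal languages and fails for proper inclusions. So one computable negative fact suffices.

By Gold's theorem, zero facts do not suffice once the family contains all nonempty regular languages. The least size of a successful effective advisor is therefore exactly 1 for finite automata and for deterministic context-free grammars. It is exactly 2 for arbitrary context-free grammars.

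## 5. Necessity of the program and of the dialogue

We first consider teachers that may know the family, but have access to the language only through membership tests.

An *observer* is a computable function $O$ that assigns to each segment $(F,n)$ a subset of $\{0,\ldots,n-1\}-F$. Its advice for $L$ is $O(L)=\bigcup_nO(L[n])$. We regard it as the advisor $A(j)=O(L_j)$.

[Note that every procedure that enumerates non-members by asking membership questions has this form. On $L[n]$, simulate it for $n$ steps or until it asks about a string $\ge n$. Keep the outputs that the segment shows to be non-members.]

A *$k$-counter* is a computable function $\rho$ from segments to $\{0,\ldots,k\}$ such that $\rho(L[n+1])\le\rho(L[n])$ for all $L$ and $n$. Put $\rho(L)=\min_n\rho(L[n])$.

The case $k=0$ of the following result is Angluin's theorem.

**Theorem 5.1.** *An indexed family is inferable from positive data and some observer of size $k$ if and only if there are a system $T$ and a $k$-counter $\rho$ such that, for all $i$ and $j$,*

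$$T_i\subseteq L_j\subsetneq L_i \quad\text{implies}\quad \rho(L_j)<\rho(L_i). \tag{7}$$

**Proof.** ($\Longrightarrow$) Let the observer $O$ and the system $T$ satisfy (1). Write $O_n(L)=\bigcup_{m\le n}O(L[m])$, and define the $k$-counter

$$\rho(L[n])=\max\{0,\ k-|O_n(L)|\}.$$

Let $m_i$ be the least $m$ with $O_m(L_i)=O(L_i)$. The relation $x<m_i$ is r.e., so $T_i'=T_i\cup L_i|m_i$ defines a system.

Suppose that $T_i'\subseteq L_j\subsetneq L_i$. Then $L_j|m_i=L_i|m_i$, so $O(L_i)\subseteq O(L_j)$. By (1), $O(L_j)$ also contains a member of $L_i$. Hence $|O(L_i)|<|O(L_j)|\le k$, and (7) holds for $T'$.

($\Longleftarrow$) Put $O(L[n])=\{\pi(L[n])\}$ if $n\ge1$, $\rho(L[n])<\rho(L[n-1])$ and $\pi(L[n])$ is defined. Otherwise put $O(L[n])=\emptyset$. This observer has size $k$. We verify (1) for the system $T_i'=T_i\cup L_i|d(i)$.

Suppose that $T_i'\subseteq L_j\subsetneq L_i$. By (7), there is a least $n$ with $\rho(L_j[n])<\rho(L_i)$. Since $\rho(L_i[n])\ge\rho(L_i)$, we have $L_j|n\ne L_i|n$. The two languages agree below $d(i)$, so $n>d(i)$, and $L_j[n]$ is ripe for $i$.

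By the minimality of $n$, the counter decreases between $L_j[n-1]$ and $L_j[n]$. Lemma 4.2 now shows that $O(L_j)$ meets $L_i$. □

The same proof works in the non-effective setting, where observers and counters are also arbitrary functions. In that setting the least $k$ can be read off from the class $\mathcal C=\{L_1,L_2,\ldots\}$ by a derivative of Cantor–Bendixson type. A related notion of limit is used for another purpose in [11].

Say that $K\in\mathcal C$ is *approached from below in* $\mathcal X\subseteq\mathcal C$ if, for every finite $F\subseteq K$, some $L\in\mathcal X$ satisfies $F\subseteq L\subsetneq K$. The *closure* of $\mathcal X$ consists of those $L\in\mathcal C$ each of whose segments is a segment of some member of $\mathcal X$.

Put $\mathcal C_0=\mathcal C$, and let $\mathcal C_{r+1}$ be the closure of the set of languages approached from below in $\mathcal C_r$. Each $\mathcal C_r$ equals its own closure. A language approached from below in $\mathcal C_r$ lies in the closure of $\mathcal C_r$, so $\mathcal C_{r+1}\subseteq\mathcal C_r$.

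**Theorem 5.2.** *In the non-effective setting, a countable class $\mathcal C$ of nonempty languages is inferable from positive data and some observer of size $k$ if and only if $\mathcal C_{k+1}=\emptyset$.*

**Proof.** ($\Longrightarrow$) Take $T$ and $\rho$ satisfying (7). We show by induction that $\rho(L)\ge r$ for all $L\in\mathcal C_r$. This is clear for $r=0$.

If $L_i$ is approached from below in $\mathcal C_r$, then some $L_j\in\mathcal C_r$ satisfies $T_i\subseteq L_j\subsetneq L_i$. So $\rho(L_i)\ge r+1$, and $\rho$ is at least $r+1$ on every segment of $L_i$. It is therefore at least $r+1$ on every segment of every member of $\mathcal C_{r+1}$. This completes the induction. Since $\rho\le k$, we obtain $\mathcal C_{k+1}=\emptyset$.

($\Longleftarrow$) For a segment $s$, let $\rho(s)$ be the largest $r$ such that $s$ is a segment of a member of $\mathcal C_r$, or 0 if there is no such $r$. This is a $k$-counter. The classes $\mathcal C_r$ are closed and decreasing, so for $L\in\mathcal C$ the value $\rho(L)$ is the largest $r$ with $L\in\mathcal C_r$.

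Let $\rho(L_i)=r$. Then $L_i\notin\mathcal C_{r+1}$, so $L_i$ is not approached from below in $\mathcal C_r$. Choose a finite $T_i\subseteq L_i$ that witnesses this. Then $T_i\subseteq L_j\subsetneq L_i$ implies $L_j\notin\mathcal C_r$, which gives (7). □

**Example 5.3.** Let $\mathcal C$ consist of the languages that omit at most $k$ strings. For $r\le k$, the class $\mathcal C_r$ consists of those that omit at most $k-r$ strings. So an observer needs size $k$, and reporting all omitted strings achieves this. Consequently no observer of finite size, computable or not, succeeds for the regular languages.

In Motoki's example [12, Example 3.2], the language $\{a\}^+\cup\{b\}^+$ is approached from below by the languages $\{a\}^+\cup\{b,\ldots,b^n\}$. Each of these is approached from below by finite members of the family. Thus $\mathcal C_2\ne\emptyset$, and no observer can match his advisor of size 1. Size 2 is achieved by reporting the first missing string of $\{a\}^+$ and the first missing string of $\{b\}^+$.

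Finally we consider a teacher that has a program for the language, but neither knows the family nor hears the learner.

**Theorem 5.4.** *Fix $k$. Let $B$ be an effective procedure that, given any program $e$ deciding a nonempty language, enumerates a set $B(e)$ of at most $k$ non-members of that language. Then there are an indexed family and a computable function $q$, with program $q(j)$ deciding $L_j$, such that the family is not inferable from positive data and the advisor $A(j)=B(q(j))$.*

**Proof.** From a nonempty finite set $F$, compute a program $e_F$ deciding it, and put $B_F=B(e_F)$. For a segment $s$, let $\mu(s)$ be the maximum of $|B_F|$ over the nonempty finite sets $F$ having the segment $s$. Fix $s_0$ for which $m=\mu(s_0)$ is least. Extending a segment cannot increase $\mu$, so $\mu(s)=m$ for every extension $s$ of $s_0$.

Given $s_t=(P,n)$ extending $s_0$, search for a nonempty finite set $F_t$ that has the segment $s_t$ and for which $m$ elements of $B_{F_t}$ appear. The search succeeds, and these elements are all of $B_{F_t}$. Take the least $z\ge n$ that exceeds every member of $F_t\cup B_{F_t}$, and put

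$$s_{t+1}=(F_t\cup\{z\},\ z+1).$$

The segments $s_t$ form a computable increasing sequence, so they determine a recursive language $K$. At stage $t$ we have $K|z=F_t$ and $z\in K$. Hence $F_t\subsetneq K$ and $B_{F_t}\cap K=\emptyset$. Moreover, every finite subset of $K$ is contained in some $F_t$.

Take the family $K,F_0,F_1,\ldots$, with any decision program for $K$ and the programs $e_{F_t}$ for the other members. No choice of a finite subset of $K$ satisfies (1). □

We conclude that the teacher proposed in [12] can be a machine, and that the same machine serves for every indexed family. It needs only a decision program for its own language, a waiting period computed from that program, and two corrections of the learner's errors. These results concern identification in the limit, and we claim no polynomial bound on the waiting period or on the amount of positive data.
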